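# Periodic integral action for mechanical port-Hamiltonian systems with unknown damping: a sharp coupling threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rejection of constant matched disturbances in energy-shaping controlled mechanical systems whose potential is radially unbounded and has a single, nondegenerate critical point. The damping matrix is positive definite, configuration dependent and of unknown size. Only a bound $\gamma\le 1$ on its normalised coupling between actuated and unactuated directions is given. The controllers are smooth dynamic state feedbacks of any finite order, either time-invariant or time-periodic. We prove that global regulation with local exponential stability is achievable if and only if $\gamma<1$ or the plant is fully actuated. The same condition decides whether global regulation is achievable with a Lyapunov function independent of the damping. Sufficiency follows from a modulated integrator that preserves the port-Hamiltonian form. For necessity, we show that every locally exponentially stabilising regulator in this class drives an underactuated plant into a periodic orbit under some added damping.

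## I. Introduction

Energy shaping stabilises a physical system by giving it a port-Hamiltonian (pH) form whose energy is minimal at the target. A constant load moves the equilibrium, so an integral action controller (IAC) is added. Most IACs that retain the pH form use the damping matrix, which is rarely known well.

Ferguson, Donaire, Ortega and Middleton [1] gave an IAC that covers underactuated mechanical systems with non-constant inertia. They identify its dependence on the damping as a drawback. They remove that dependence when the actuated damping is constant, positive definite and decoupled from the other states [1, R8]. Their later design [2] allows state-dependent damping, but needs an upper bound on the actuated block.

This paper asks how far such robustness can be taken. We allow periodic controllers and consider damping of arbitrary size and state dependence, with a given degree of coupling $\gamma\in[0,1]$. Every $\gamma<1$ can be handled with one integrator per input. For an underactuated plant and $\gamma=1$, no smooth, finite-order, periodic IAC achieves regulation with either exponential stability or a damping-independent Lyapunov function.

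Section II formulates the problem and Section III reviews related work. Section IV introduces the controller, and Section V proves the stability and impossibility results. Examples and conclusions follow in Sections VI and VII.

**Notation.** We write $\|a\|_P^2=a^\top Pa$, and $\nabla$ denotes the transposed Jacobian. Semidefinite matrices are symmetric. Functions are $C^\infty$ unless stated otherwise. LES stands for locally exponentially stable. A periodic solution of a periodic system is LES if and only if the linearisation along it is exponentially stable [15, Thm. 4.15].

## II. Problem Formulation

### A. Perturbed system model

Consider the pH system

$$
\dot x=[J(x)-R(x)]\nabla H+\begin{bmatrix}G_a(x)\\0\end{bmatrix}(u-d),\qquad H=\tfrac12|x_a|^2+H_u(x_u).\tag{1}
$$

Here $x=\operatorname{col}(x_a,x_u)$ with $x_a\in\mathbb R^m$, the matrix $G_a$ is invertible, and $d\in\mathbb R^m$ is an unknown constant. The matrices $J=-J^\top$ and $R\ge0$ have blocks indexed by $aa$, $au$ and $uu$. We put $y_u=\nabla H_u$.

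Our main concern is the mechanical case

$$
\dot q=Q(q)p,\qquad \dot p=-Q^\top\nabla V+[C(q,p)-D(q)]p+\begin{bmatrix}G_a(q)\\0\end{bmatrix}(u-d),\tag{2}
$$

where $q,p\in\mathbb R^\ell$, $1\le m\le\ell$, $Q=[Q_a\ \ Q_u]$ is invertible and $C=-C^\top$. This is (1) with $x_a=p_a$, $x_u=\operatorname{col}(p_u,q)$, $H=\frac12|p|^2+V(q)$ and $R=\operatorname{diag}(D,0)$.

Every mechanical system of [1, Sec. VI] with matched disturbance can be written as (2). Let $M$ and $M_d$ be its original and shaped inertia matrices, $R_d$ its damping matrix, $G$ its input matrix and $G^\perp$ a full-rank left annihilator of $G$. Multiply its momentum by

$$
P=\begin{bmatrix}(G^\top M_d^{-1}G)^{-1/2}G^\top M_d^{-1}\\ (G^\perp M_dG^{\perp\top})^{-1/2}G^\perp\end{bmatrix}.
$$

Then $PM_dP^\top=I$ and $PG=\operatorname{col}(G_a,0)$. By the momentum transformation of [1, Lemma 1], we obtain (2) with $Q=M^{-1}M_dP^\top$, $D=PR_dP^\top$ and $C$ independent of $R_d$.

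### B. Assumptions

**Assumption 1.** $H$ is positive definite and radially unbounded. In the mechanical case, $q=0$ is the only critical point of $V$, and $\nabla^2V(0)>0$.

**Assumption 2.** For a known $\gamma\in[0,1]$, all $x$ and all vectors $a,b$,

$$
|a^\top R_{au}b|\le\gamma\,\|a\|_{R_{aa}}\|b\|_{R_{uu}}.\tag{3}
$$

For (2), let $\mathcal D_\gamma$ be the set of smooth matrices $D(q)>0$ for which (3) holds.

- **R1.** Every $R\ge0$ satisfies (3) with $\gamma=1$. If $R_{au}=0$, in particular if $m=\ell$, then (3) holds with $\gamma=0$.
- **R2.** Condition (3) restricts neither the size nor the variation of the diagonal blocks. For scalar blocks, the least $\gamma$ is the modulus of the degree of coupling of Kedem and Caplan [5].
- **R3.** If $R_{aa}\le\rho I$ in (1), injecting the damping $kI$ into the actuated states yields (3) with $\gamma^2=\rho/(\rho+k)<1$. Any amount of further friction at the actuators changes only $R_{aa}$ and preserves (3).

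### C. Problem statement

An IAC is a smooth controller

$$
u=\hat u(t,x,x_c),\qquad \dot x_c=F(t,x,x_c),\tag{4}
$$

of any finite order, with some period $T>0$ in $t$. Time-invariant controllers are included. The IAC may use everything in the model except the damping and $d$. Write $z=(x,x_c)$.

The IAC *regulates* $\mathcal D_\gamma$ if the following hold for every $d$. The closed loop has a $T$-periodic solution $\bar z(t)$ with $x\equiv0$. For every $D\in\mathcal D_\gamma$, all solutions are forward complete and satisfy $x(t)\to0$. Since $p=0$ on $\bar z$, it is a solution for every $D$.

We seek such an IAC with at least one of two properties.

- **(E)** For every $d$ and every $D\in\mathcal D_\gamma$, the solution $\bar z$ is LES.
- **(L)** For every $d$ there is a continuous, $T$-periodic function $W(t,z)$, zero on $\bar z(t)$ and positive elsewhere, that is nonincreasing along solutions for all $D\in\mathcal D_\gamma$.

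## III. Previous Work and Contributions

### A. Integral action with uncertain damping

Integrating the passive output requires no damping model [3], but it lacks the detectability needed to regulate mechanical systems [4]. The closest results to ours are the designs of [1] and [2] described above. For systems written as (1), their damping hypotheses lead to $\gamma<1$ by R1 and R3.

Our controller restores detectability to the passive-output integrator. Its ingredients have precedents: periodic terms that remove unwanted invariant sets [6], time-dependent transformations of pH systems [7], and learning a load from the static deflection [8]. The conflict between kinetic energy shaping and physical damping, which limits the modulation below, was analysed in [9].

### B. Limitations of integral action

Stribeck friction is known to cause hunting under PID control [10]. Scalar-gain PID control also fails to regulate some manipulators globally [11]. These results concern one controller structure. Colgate and Hogan [12] showed that a linear time-invariant system must be passive to remain stable with every passive environment. Their environments can store energy, whereas our uncertainty is memoryless viscous friction.

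Our proofs borrow the viewpoint of extremal invariant sets from [13] and that of control sets from [14]. No theorem from either source is needed.

### C. Contributions

- **C1.** For (1) with $\gamma<1$, we give an IAC with $m$ states whose closed-loop Hamiltonian does not depend on the damping (Propositions 1 and 2).
- **C2.** For underactuated systems (2) with $\gamma=1$, we prove two impossibility results for IACs of arbitrary order (Propositions 3 and 4).
- **C3.** Under Assumption 1, these results determine exactly when the problem of Section II-C is solvable (Theorem 1).

## IV. A Modulated Closed-Loop Port-Hamiltonian Structure

### A. Closed-loop dynamics

**Proposition 1.** Let $\sigma(t)$ be a $T$-periodic scalar $C^1$ function, let $k_v>0$ and let $K_i>0$. Consider (1) with

$$
\begin{aligned}
u&=x_c+G_a^{-1}\big[(e^{-2\sigma}-1)J_{au}y_u-(k_v+\dot\sigma)x_a\big],\\
\dot x_c&=-e^{2\sigma}K_iG_a^\top x_a .
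\end{aligned}\tag{5}
$$

In the coordinates $w_a=e^\sigma x_a$, $w_u=x_u$, $w_c=K_i^{-1}(x_c-d)$, the closed loop is $\dot w=(J_{cl}-R_{cl})\nabla W$, where

$$
W=H(w_a,w_u)+\tfrac12\|w_c\|^2_{K_i},
$$

$$
J_{cl}=\begin{bmatrix}J_{aa}&E&e^\sigma G_a\\-E^\top&J_{uu}&0\\-e^\sigma G_a^\top&0&0\end{bmatrix},\qquad
R_{cl}=\begin{bmatrix}R_{aa}+k_vI&R_{au}\cosh\sigma&0\\R_{au}^\top\cosh\sigma&R_{uu}&0\\0&0&0\end{bmatrix},
$$

and $E=e^{-\sigma}J_{au}-R_{au}\sinh\sigma$.

*Proof.* Substitution gives

$$
\begin{aligned}
\dot w_a&=(J_{aa}-R_{aa}-k_vI)w_a+(e^{-\sigma}J_{au}-e^{\sigma}R_{au})y_u+e^\sigma G_aK_iw_c,\\
\dot w_u&=-e^{-\sigma}(J_{au}+R_{au})^\top w_a+(J_{uu}-R_{uu})y_u,\\
\dot w_c&=-e^\sigma G_a^\top w_a .
\end{aligned}
$$

Now use $\nabla W=\operatorname{col}(w_a,y_u,K_iw_c)$ and separate the symmetric and skew-symmetric parts. ∎

### B. Discussion

- **R4.** With $\sigma\equiv0$, (5) is PI control of the passive output. A mechanical plant can then rest where the potential force balances the error $x_c-d$. Modulation makes that force vary in time, so a constant error cannot balance it.
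- **R5.** The price is the factor $\cosh\sigma$ in $R_{cl}$. We therefore require

$$
\gamma\cosh\sigma(t)<1\quad\text{for all }t.\tag{6}
$$

A nonconstant $\sigma$ satisfying (6) exists exactly when $\gamma<1$.

## V. Main Results

We first treat $\gamma<1$. For $\gamma=1$, we use heavy friction to stop the plant at an extreme point of an invariant set. Underactuation then forces the controller to behave as if it faced a different constant disturbance. This argument rules out (L). Applied to the linearisation, it also leads to a periodic orbit that rules out (E).

### A. The case of bounded coupling

**Proposition 2.** Consider (1) and (5) under Assumptions 1 and 2 and condition (6).

1. The equilibrium $(x,x_c)=(0,d)$ is stable, $W$ is nonincreasing, and all solutions are bounded.
2. For the mechanical system (2) with $D>0$ and any nonconstant $\sigma$, the equilibrium is globally asymptotically stable and LES. Here $D$ may also depend on $p$.
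3. For the general system (1), suppose that every solution with $u\equiv d$ and $x_a\equiv0$ tends to zero. If $\sigma$ is $C^1$ but not $C^\infty$, the equilibrium is globally asymptotically stable.

*Proof.* Proposition 1 and (3) give

$$
\dot W\le-k_v|w_a|^2-(1-\gamma\cosh\sigma)\big(\|w_a\|^2_{R_{aa}}+\|y_u\|^2_{R_{uu}}\big),
$$

which proves claim 1.

The function $W$ is constant on any solution starting from a limit point of the sequence $w(jT)$. For convergence, it suffices to show that $W=0$ on such a solution. There we have $x_a\equiv0$ and $R_{uu}y_u\equiv0$, hence $R_{au}y_u\equiv0$ by (3). Thus $x_c$ is constant and

$$
J_{au}y_u=-e^{2\sigma(t)}G_a(x_c-d),\qquad \dot x_u=J_{uu}y_u .\tag{7}
$$

In claim 2 it follows that $p\equiv0$, so $q$ and $J_{au}y_u=-Q_a^\top\nabla V$ are constant. Since $\sigma$ is nonconstant, (7) gives $x_c=d$ and $Q_a^\top\nabla V=0$. Also, $\dot p_u=0$ gives $Q_u^\top\nabla V=0$. Hence $q=0$ and $W=0$.

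The linearisation is itself a closed loop of the form (2), (5), with constant plant matrices and potential $\frac12q^\top\nabla^2V(0)q$. By the same argument it is asymptotically stable. Being linear and periodic, it is exponentially stable.

In claim 3, the second equation of (7) is a smooth autonomous equation for $x_u$. The first then shows that $e^{2\sigma}(x_c-d)$ is $C^\infty$, so $x_c=d$. Consequently $J_{au}y_u\equiv0$ and $u\equiv d$. Therefore $x\to0$, and the constant value of $W$ is zero. ∎

### B. The case of unrestricted coupling: Lyapunov functions

Fix a system (2), an IAC (4), a value of $d$ and a nominal damping $D_0(q)\ge0$. Define the net force

$$
N(t,z)=-Q^\top\nabla V+\operatorname{col}(G_a,0)(\hat u-d).
$$

A *trapping set* is a nonempty compact set $\mathcal K$ of pairs $(t\bmod T,z)$ that is forward invariant under $D=D_0+\Delta$ for every constant $\Delta\ge0$.

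A *frozen motion at* $\hat q$ is a curve $z(t)$, $t\ge0$, with $q\equiv\hat q$ and $p\equiv0$, along which $x_c$ solves (4). It need not satisfy the equation for $\dot p$.

**Lemma 1.** Suppose that a smooth function $\phi(q)$ attains its maximum over a trapping set $\mathcal K$ at a configuration $\hat q$ with $\nabla\phi(\hat q)\ne0$. Then $\mathcal K$ contains a frozen motion at $\hat q$ along which

$$
N=-\mu(t)\,Q^\top(\hat q)\nabla\phi(\hat q),\qquad \mu(t)\ge0.\tag{8}
$$

*Proof.* Start at the maximiser, at time $t_0$, with $\Delta=\lambda S$ and $S>0$. The solution remains in $\mathcal K$, where $\dot p+\lambda Sp=N+(C-D_0)p$ is bounded independently of $\lambda$. Hence

$$
|p(t)|\le c_0\big(e^{-c_1\lambda(t-t_0)}+\lambda^{-1}\big)
$$

for positive constants $c_0,c_1$.

Let $\lambda\to\infty$. On bounded intervals $q\to\hat q$, and $p\to0$ for $t>t_0$. By the Arzelà–Ascoli theorem and uniqueness, $x_c$ converges to the solution of (4) with $(q,p)=(\hat q,0)$. The limit lies in $\mathcal K$ for $t>t_0$. A time shift by a multiple of $T$ makes it a frozen motion.

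Now restart from this frozen motion at any time $t_1$, with any $S>0$. Then $p=O(1/\lambda)$ on $[t_1,t_2]$. Integrating the equation for $\dot p$ gives

$$
\lambda S\int_{t_1}^{t_2}p\,dt\;\longrightarrow\;\int_{t_1}^{t_2}N\,dt,
$$

with $N$ evaluated on the frozen motion. Put $e=Q^\top(\hat q)\nabla\phi(\hat q)\neq0$. By maximality,

$$
0\ge\lambda\big[\phi(q(t_2))-\phi(\hat q)\big]\;\longrightarrow\; e^\top S^{-1}\int_{t_1}^{t_2}N\,dt .
$$

Thus $e^\top S^{-1}N(t)\le0$ for all $t$ and all $S>0$. Letting $S^{-1}\to aa^\top$ gives $(a^\top e)(a^\top N)\le0$ for every vector $a$. This forces $N=-\mu e$ with $\mu\ge0$. ∎

**Lemma 2.** Let $m<\ell$. Suppose that, for $D=D_0$ and every constant disturbance, all solutions satisfy $q\to0$. Let $\mathcal K$ be a trapping set and $\phi(q)$ a smooth function, and put $b=Q_u^\top\nabla V$ and $c=Q_u^\top\nabla\phi$. Suppose that, for some fixed vector $v$, the following hold throughout $\mathcal K$:

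$$
\nabla\phi\ne0,\qquad Q_u^\top v\ne0,\qquad b^\top c\le0,\qquad b=0\Rightarrow c=0.\tag{9}
$$

Then $\max_{\mathcal K}\phi=\phi(0)$.

*Proof.* Apply Lemma 1 to $\phi+\varepsilon v^\top q$ for small $\varepsilon>0$. The unactuated rows of (8) read

$$
b=\mu(t)\,(c+\varepsilon Q_u^\top v).
$$

If the bracket vanished, we would have $b=0$, then $c=0$, and then $Q_u^\top v=0$, contrary to (9). Both $b$ and the bracket are constant on a frozen motion, so $\mu$ is constant. By (8) and compactness, $\mu$ is bounded as $\varepsilon\to0$.

Choose a sequence $\varepsilon\to0$ along which $\mu$ and the initial states converge. The limit is a frozen motion in $\mathcal K$ at a maximiser $\hat q$ of $\phi$, with $N$ constant and $b=\mu c$. Then $|b|^2=\mu\, b^\top c\le0$, so $N=\operatorname{col}(N_a,0)$.

Replacing $d$ by $d+G_a^{-1}(\hat q)N_a$ makes $N$ vanish and leaves (4) unchanged. The frozen motion is therefore a true solution for this other disturbance. Hence $\hat q=0$. ∎

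**Proposition 3.** If $m<\ell$ and Assumption 1 holds, no IAC regulates $\mathcal D_1$ with property (L).

*Proof.* Suppose that one does, and take $D_0=I$. Choose $g\ne0$ with $Q_u^\top(0)g=0$. The matrix $\Xi=Q_u^\top\nabla b$ equals $Q_u^\top\nabla^2V\,Q_u>0$ at the origin. Near the origin, define

$$
\alpha=-\Xi^{-1}Q_u^\top g,\qquad \phi=g^\top q+\alpha^\top b-\lambda V .
$$

Differentiation gives $\nabla\phi(0)=g$ and $c=(Q_u^\top\nabla\alpha-\lambda I)b$. Fix $\lambda$ large, and let $v$ be a column of $Q_u(0)$. Then (9) holds on some ball $|q|\le r$.

Choose $\delta>0$ smaller than the minimum of $W$ on $|z-\bar z(t)|=r$. By (L),

$$
\mathcal K=\{(t,z):\ |z-\bar z(t)|\le r,\ W(t,z)\le\delta\}
$$

is a trapping set. It contains a neighbourhood of $\bar z$ and $\nabla\phi(0)\neq0$, so $\max_{\mathcal K}\phi>\phi(0)$. This contradicts Lemma 2. ∎

### C. The case of unrestricted coupling: periodic orbits

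The next result assumes good behaviour only locally, and only for one damping matrix.

**Proposition 4.** Consider (2) with $m<\ell$, under Assumption 1, and an IAC (4). Suppose that, for some $D_0(q)\ge0$ and $d_0$, the closed loop has an LES $T$-periodic solution $\bar z$ with $x\equiv0$. Suppose also that, for $D=D_0$ and all $d$ near $d_0$, solutions starting in a fixed neighbourhood of $\bar z$ satisfy $x\to0$.

Then there is $\rho>0$ with the following property. For every $r>0$ there is a smooth matrix $\Delta(q)$, with $0\le\Delta\le\rho I$ and support in $|q|<r$, such that the closed loop with $D=D_0+\Delta$ and $d=d_0$ has a periodic solution within distance $r$ of $\bar z$ on which $p$ never vanishes.

*Proof.* **Step 1: linearisation.** Add a force $-f$ to the equation for $\dot p$ and linearise along $\bar z$. With $\theta=Q(0)^{-1}q$ and $\xi=\operatorname{col}(\theta,p,x_c-\bar x_c)$, we obtain

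$$
\dot\xi=A(t)\xi-Bf,\qquad B=\operatorname{col}(0,I,0),\qquad\dot\theta=p=B^\top\xi .\tag{10}
$$

For $f=0$ this system is exponentially stable. It is again a closed loop of the form (2), (4), now with $Q=I$.

The implicit function theorem, applied to the period map, continues $\bar z$ to a smooth family of $T$-periodic solutions indexed by $d$. By hypothesis, $x\equiv0$ on each of them. Differentiating in $d$ shows that the linearisation has a solution with $\theta\equiv0$ for every constant matched disturbance. By exponential stability, all its solutions then satisfy $\theta\to0$. So Lemma 2 applies to the linearisation.

**Step 2: unbounded amplification.** A *schedule* is a piecewise continuous matrix $\Delta(t)\ge0$, applied to (10) through $f=\Delta p$. We claim that, from any $\xi(0)$ with $p(0)\ne0$, the schedules reach an unbounded set of states.

Otherwise, the closure of the set of reachable pairs $(t\bmod T,\xi)$ is a trapping set. So is its image under $\xi\mapsto-\xi$. Apply Lemma 2 to both sets, with $\phi=\theta_1$, for which $c=0$, and with $v$ the last unit vector. It follows that $\theta_1\equiv0$ under every schedule.

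Differentiating twice at $t=0$ shows that the first entry of $\Delta p(0)$ vanishes for every constant $\Delta\ge0$. Hence $p(0)=0$, a contradiction.

**Step 3: a dissipative loop.** Since $\ell\ge2$, Lemmas 4 and 5 of the Appendix now apply. They provide a multiple $L$ of $T$ and smooth $L$-periodic functions $\varphi(t)\in\mathbb R^\ell$ and $\chi(t)\in[0,1]$. The periodic response of (10) to $f=\chi\varphi$ has two properties:

- $\varphi^\top p>0$ at all times.
- Every $L$-periodic curve sufficiently $C^1$-close to $\theta$ visits only once per period each point that it occupies at a time in $\operatorname{supp}\chi$.

**Step 4: realisation as damping.** Apply $f=\varepsilon\chi\varphi$ to the nonlinear closed loop with $D_0$ and $d_0$. For small $\varepsilon>0$, the implicit function theorem gives an $L$-periodic solution $z^\varepsilon=\bar z+O(\varepsilon)$. Moreover, $p^\varepsilon/\varepsilon\to p$ uniformly, and $Q(0)^{-1}q^\varepsilon/\varepsilon\to\theta$ in $C^1$. In particular $\varphi^\top p^\varepsilon>0$. Set

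$$
\Lambda(t)=\frac{\varepsilon\chi\,\varphi\varphi^\top}{\varphi^\top p^\varepsilon},\qquad \rho=2\max_t\frac{|\varphi|^2}{\varphi^\top p}.
$$

Then $\Lambda p^\varepsilon=f$, and $0\le\Lambda\le\rho I$ for small $\varepsilon$.

The curve $q^\varepsilon$ is immersed and passes only once per period through each point of $q^\varepsilon(\operatorname{supp}\chi)$. We can therefore cover that compact set by finitely many small balls in $|q|<r$, each carrying a smooth map $\tau_i$ with $\tau_i(q^\varepsilon(t))=t \bmod L$ whenever $q^\varepsilon(t)$ lies in the ball.

Choose smooth functions $\psi_i\ge0$ supported in these balls, with $\sum\psi_i\le1$ everywhere and $\sum\psi_i=1$ on the compact set. Define

$$
\Delta(q)=\sum_i\psi_i(q)\,\Lambda(\tau_i(q)).
$$

Then $0\le\Delta\le\rho I$, and $\Delta(q^\varepsilon(t))=\Lambda(t)$ for all $t$. Thus $z^\varepsilon$ solves the unforced closed loop with damping $D_0+\Delta$. ∎

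### D. The threshold

**Theorem 1.** Consider (2) under Assumption 1, and let $\gamma\in[0,1]$. For IACs of the form (4), the following are equivalent.

- (a) $\gamma<1$ or $m=\ell$.
- (b) Some IAC regulates $\mathcal D_\gamma$ with property (E).
- (c) Some IAC regulates $\mathcal D_\gamma$ with property (L).

When they hold, a single IAC with $m$ states has both properties.

*Proof.* If $m=\ell$, then $\mathcal D_\gamma=\mathcal D_0$. Under (a) we may therefore assume $\gamma<1$ and choose a smooth nonconstant $\sigma$ satisfying (6). Proposition 2 gives (b) and (c).

If (a) fails, Proposition 3 excludes (c), and Proposition 4 with $D_0=I$ excludes (b). ∎

- **R6.** With $D_0=I$, the damping in Proposition 4 belongs to $\mathcal D_{\rho/(1+\rho)}$, because $\Delta\le\frac{\rho}{1+\rho}(I+\Delta)$. For an underactuated plant, every $\gamma<1$ thus admits a regulator with property (E), but each such regulator fails at some $\gamma'<1$.

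## VI. Examples

### A. Two-degree-of-freedom manipulator with unknown damping

Take the manipulator of [1, Sec. VII-B] with unit inertia and stiffness $k_pI$, but let the damping depend on the configuration:

$$
\dot q=p,\qquad\dot p=-k_pq-D(q)p+u-d,\qquad q\in\mathbb R^2 .
$$

With scalar gains, the damping-independent IACs of [1] and [2] both have the form

$$
u=\kappa x_c-r_1p,\qquad\dot x_c=-r_2p-k_pq,\qquad \kappa,r_1,r_2>0.
$$

Let $S$ be the rotation by $\pi/2$. For any $a>0$, put

$$
\omega^2=\frac{\kappa k_p}{2+r_1},\qquad\beta=\frac{\omega^2-k_p-\kappa r_2}{\omega},\qquad D(q)=I+\frac{(Sq+\beta q)(Sq+\beta q)^\top}{a^2}.
$$

Consider the motion

$$
q=a\operatorname{col}(\cos\omega t,\sin\omega t),\qquad p=\omega Sq,\qquad x_c=d/\kappa-r_2q+k_pSq/\omega.
$$

It satisfies the controller equation. It also satisfies the plant equation, because both $Dp$ and $-\dot p-k_pq+u-d$ equal $\omega(2Sq+\beta q)$. Hence no scalar tuning of those IACs regulates $\mathcal D_0$.

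For this plant, (5) becomes

$$
u=x_c+(1-e^{-2\sigma})k_pq-(k_v+\dot\sigma)p,\qquad\dot x_c=-e^{2\sigma}K_ip .
$$

With $\sigma=\sin t$ and any positive gains, it gives global asymptotic stability for every smooth $D(q,p)>0$.

### B. Flexible joint

Let $q_a$ and $q_u$ be the motor and link angles of a joint with unit inertias. Take $V=\frac{k}{2}(q_a-q_u)^2+\frac{k_p}{2}q_a^2$ with $k,k_p>0$. Then (5) reads

$$
u=x_c+(1-e^{-2\sigma})\nabla_{q_a}V-(k_v+\dot\sigma)p_a,\qquad\dot x_c=-e^{2\sigma}K_ip_a .
$$

If $D>0$ is diagonal, any nonconstant periodic $\sigma$ works. If we know only that $D>0$ and $|D_{au}|\le0.8\sqrt{D_{aa}D_{uu}}$, it suffices to keep $|\sigma|<\ln2$ as well. Without a restriction on the coupling, Theorem 1 excludes both (E) and (L), even for this simple plant.

## VII. Conclusion

For mechanical systems satisfying Assumption 1, periodic integral action needs no bound on the size or variation of a positive definite damping matrix. Any bound below one on its coupling is enough, and fully actuated systems need no bound at all. For underactuated systems the coupling bound cannot be dropped, provided that exponential stability or a damping-independent Lyapunov function is required.

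The impossibility results cover smooth time-invariant and periodic controllers of every finite order. They make no claim about aperiodic or discontinuous controllers, or about controllers that have neither (E) nor (L).

## Appendix

Throughout, (10) is exponentially stable for $f=0$, $\ell\ge2$ and $n=\dim\xi$. Let $\Psi(t,s)$ be the transition matrix of $A$, and let $\Phi=\Psi(T,0)$.

A trajectory on a compact interval is *dissipative* if $f$ is piecewise continuous and $\inf f^\top p>0$. Such a trajectory has $p\neq0$ throughout and is generated by the schedule $ff^\top/(f^\top p)$.

**Lemma 3.** A trajectory on a compact interval that is generated by a schedule and starts with $p\ne0$ is a uniform limit of dissipative trajectories with the same initial state.

*Proof.* After replacing $\Delta$ by $\Delta+\varepsilon I$, we may assume that the schedule is uniformly positive definite. Let $\Psi_\Delta$ be the transition matrix of $A-B\Delta B^\top$. Divide the interval into finitely many pieces on which $\|B^\top\Psi_\Delta(t,s)B-I\|\le\frac12$, and treat them in order.

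Consider a piece $[s_0,s_1]$ entered with $p\neq0$. The velocity $p_0$ produced by the schedule is nonzero on some $[s_0,s_0+\delta]$. On that subinterval use $f=\Delta p+a$, with $a$ constant. For small $a$, the trajectory is dissipative there. On the rest of the piece use $f=\Delta p$, so that

$$
p(t)=p_0(t)-\Pi(t)a,\qquad\Pi(t)=\int_{s_0}^{s_0+\delta}B^\top\Psi_\Delta(t,s)B\,ds .
$$

The matrix $\Pi(t)$ is invertible. Hence $p$ vanishes somewhere only if $a$ lies on the Lipschitz curve $\Pi^{-1}p_0$. This curve has measure zero because $\ell\ge2$. An arbitrarily small $a$ off the curve makes the whole piece dissipative. ∎

**Lemma 4.** Suppose that the schedules reach an unbounded set from every $\xi(0)$ with $p\ne0$. Then (10) has a dissipative periodic trajectory whose period $L$ is a multiple of $T$.

*Proof.* All transfers below begin and end at multiples of $T$. Let $X$ be the subspace reachable from zero with arbitrary piecewise continuous $f$. It is preserved by every transfer and contains states with $p\neq0$. By the Cayley–Hamilton theorem, all of $X$ is reachable in $n$ periods.

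Let $Y\subsetneq X$ consist of the states in $X$ whose unforced motion has $p\equiv0$. Then $\Phi Y\subset Y$, and adding such a motion to a trajectory changes neither $f$ nor $p$. Put $\nu(\xi)=\operatorname{dist}(\xi,Y)$.

*First, every $\eta\in X$ with $p\ne0$ is taken by some schedule to a state with $\nu=1$.* Since $B\Delta B^\top\ge0$, transition matrices over at most one period are bounded uniformly in the schedule. The one-period matrices agree with $\Phi$ on $Y$. Therefore

$$
|\xi(jT+T)-\Phi\xi(jT)|\le c_0\,\nu(\xi(jT)),
$$

with $c_0$ independent of the schedule. As $\Phi$ is Schur stable, a uniform bound on $\nu(\xi(jT))$ would bound all reachable states, contrary to the hypothesis.

Finite horizons give bounded reachable sets. So there are arbitrarily large $j$ for which some schedule gives $\nu(\xi(jT))>1$. For large $j$ we also have $\nu(\Phi^j\eta)<1$. Scaling the schedule by a suitable factor in $(0,1)$ gives $\nu=1$.

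*Second, we construct finitely many target states.* Let $\xi\in X$ have $\nu(\xi)=1$. Its unforced motion has $p\ne0$ at some time $t_0$. By Lemma 3, it can be continued dissipatively from $t_0$ to $(j+n)T$, where $jT>t_0$. Call the states at $jT$ and $(j+n)T$ respectively $\zeta$ and $\eta$.

Any $\zeta'\in X$ can be steered to $\eta$ in these last $n$ periods by a correction of $f$ that is linear in $\zeta'-\zeta$. For $\zeta'$ near $\zeta$, the corrected trajectory is still dissipative. Thus there is a set $O=O+Y$, open in $X$ and containing $\zeta$, whose points are joined dissipatively to $\eta+Y$.

The schedule used on $[0,jT]$ defines a linear map of $X$ that preserves $Y$. The preimage $U$ of $O$ is open, contains $\xi$ and satisfies $U=U+Y$. The set $\{\nu=1\}$ is compact modulo $Y$, so finitely many such sets $U_i$ cover it. Let $O_i$ and $\eta_i$ be the associated sets and targets.

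*Finally, we close a loop.* Each $\eta_i$ has $p\ne0$. By the first two steps, a schedule takes it into some $O_j$. Since $O_j$ is open, Lemma 3 allows this transfer to be made dissipative. Hence every $\eta_i$ is joined dissipatively to some $\eta_j+Y$.

There are finitely many targets, so these transfers contain a cycle. This gives a dissipative trajectory of some length $L$ from a target $\eta$ to $\eta+y$, with $y\in Y$. Adding the unforced motion from $(I-\Phi^{L/T})^{-1}y\in Y$ makes its endpoints equal. ∎

A *crossing* of an $L$-periodic curve $\theta$ is a pair $t\ne s$ in $\mathbb R/L\mathbb Z$ with $\theta(t)=\theta(s)$.

**Lemma 5.** Suppose that (10) has a dissipative $L$-periodic trajectory, with $L$ a multiple of $T$. Then there are smooth $L$-periodic functions $\varphi$ and $\chi$, with $0\le\chi\le1$, such that the periodic response to $f=\chi\varphi$ satisfies $\varphi^\top p>0$ at all times. Moreover, no $L$-periodic curve sufficiently $C^1$-close to its component $\theta$ has a crossing time in $\operatorname{supp}\chi$.

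*Proof.* The periodic response to an $L$-periodic force $h$ is

$$
\xi_h(t)=-\int_{-\infty}^t\Psi(t,s)Bh(s)\,ds .
$$

Since $\dot\theta_h=p_h$, the map $h\mapsto\theta_h$ is continuous from $L^1$ to $C^1$. Because $p$ is uniformly continuous, mollifying the given force $f$ preserves $\inf f^\top p_f>0$. We may thus take $f$ smooth.

*Interpolation.* For any finite set $Z\subset\mathbb R/L\mathbb Z$, the map $h\mapsto\theta_h|_Z$, restricted to smooth $h$, is onto. To see this, write $\theta_h(t)=\int_0^L\Gamma(t,s)h(s)\,ds$. The $\theta$ block of $\Psi(t,s)B$ is $(t-s)I+O((t-s)^2)$. Hence $\Gamma(t,\cdot)$ is $C^1$ on the circle except at $s=t$, where its derivative jumps by $-I$. A relation $\sum_{t\in Z}a_t^\top\Gamma(t,\cdot)\equiv0$ therefore forces every $a_t=0$.

*General position.* The curve $\theta_f$ is immersed. So there is $\kappa>0$ such that no $C^1$-nearby curve has a crossing with $\operatorname{dist}(t,s)\le2\kappa$. By interpolation and compactness, there are finitely many smooth forces $h_i$ such that

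$$
(t,s,a)\longmapsto\theta_{f+\sum a_ih_i}(t)-\theta_{f+\sum a_ih_i}(s)
$$

is a submersion on $\operatorname{dist}(t,s)>\kappa$. By the parametric transversality theorem [16, Ch. 2], for almost every $a$ zero is a regular value of this map as a function of $(t,s)$. Replace $f$ by $f+\sum a_ih_i$ for a small such $a$.

If $\ell\ge3$, there are now no crossings, and this persists under small $C^1$ perturbations. Take $\varphi=f$ and $\chi=1$.

If $\ell=2$, there are finitely many crossings, all nondegenerate. By the inverse function theorem and compactness, each $C^1$-nearby curve has exactly one crossing near each of them and no others. These crossings depend continuously on the curve.

*Removing the force at the crossings.* Let $Z$ be the set of crossing times. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes within distance $\delta$ of $Z$ and equals one beyond distance $2\delta$. Choose new smooth forces $h_i$ such that the vectors $\theta_{h_i}|_Z$ form a basis. Consider the linear equations

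$$
\sum_ia_i\,\theta_{\chi h_i}|_Z=\theta_{(1-\chi)f}|_Z .
$$

As $\delta\to0$, the coefficient matrix tends to an invertible one and the right side tends to zero. So the equations have a solution $a\to0$.

Put $\varphi=f+\sum a_ih_i$. Then $\varphi\to f$ uniformly and $\theta_{\chi\varphi}\to\theta_f$ in $C^1$, so $\varphi^\top p_{\chi\varphi}>0$ for small $\delta$. Also $\theta_{\chi\varphi}=\theta_f$ on $Z$, so for small $\delta$ the two curves have exactly the same crossings.

Fix such a $\delta$. Every curve sufficiently $C^1$-close to $\theta_{\chi\varphi}$ has its crossing times within $\delta/2$ of $Z$, hence outside $\operatorname{supp}\chi$. ∎
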